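\documentclass[english]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic,enumerate}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\FD}{\mathcal{F}_D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Adversarial Transform Particle Filters\\ without Generator Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adversarial transform particle filter (ATPF) of Gong, Lin and Zhang learns a prior-to-posterior map by minimizing a maximum mean discrepancy (MMD), usually with an optimal transport penalty. Its excess risk bound involves the covering number and the approximation error of a class of maps, and does not cover the penalty. For the Gaussian kernel it gives the rate $N_1^{-s/(2(s+d))}$, where $N_1$ is the number of transported particles, $d$ the dimension and $s$ the smoothness of an oracle map.
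In this paper, we give a training procedure whose bound contains no class of maps. With high probability, its output is an optimal transport map that exactly minimizes the penalized population objective over all maps, after a small perturbation of the posterior expectations. For bounded smooth kernels the perturbation has order $N_1^{-1/2}$, up to logarithms and the importance sampling error. The penalized excess risk is at most the square of this, uniformly in the penalty weight. No smooth oracle map and no log-concavity are assumed, and $d$ enters only through a logarithm. We prove that a logarithmic dependence on $d$ is unavoidable for maps of the form we use, and that a piecewise variant attains $N_1^{-1/2}$ without it.
\end{abstract}

\section{Introduction}
A filter tracks a hidden state by alternating between a forecast and a Bayesian correction. The particle filter \citep{gordon} carries out the correction by reweighting, which is consistent but may leave few useful particles. The ensemble Kalman filter \citep{evensen} moves the particles by an affine map, which keeps them distinct but is biased outside linear Gaussian models. Transport filters such as that of \citet{reich} move particles so as to imitate the reweighting, with as little displacement as possible.

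The adversarial transform particle filter (ATPF; \citealp{gong}) learns this motion. It fits a map $\hat G_t$ in a class $\mathcal G_t$, using $N_1$ particles from an approximate prior $\hat P_t$ and $N_2$ weighted particles that represent the posterior $Q_t$. The loss is
\[
\MMD(\nu\|\nu')=\sup_{f\in\FD}|\nu f-\nu' f|,\qquad \nu f:=\int f\,\mathrm d\nu .
\]
Under boundedness, Lipschitz and strong log-concavity assumptions, the main result of \citet[Theorem 2]{gong} bounds $\MMD(\hat G_{t\#}\hat P_t\|Q_t)$, with probability $1-\delta$, by an importance sampling error plus
\begin{equation}\label{eq:old}
\inf_{G\in\mathcal G_t}\MMD(G_\#\hat P_t\|Q_t)
+128B\sqrt{\frac{\log\mathscr N_\infty(\FD)+\log\EE\mathscr N_1(\mathcal G_t)}{N_1}}\sqrt{\log\frac3\delta}.
\end{equation}
Here $B$ bounds the test functions and $\mathscr N$ denotes covering numbers at suitable scales. For ReLU networks and the Gaussian kernel, they balance these two terms to obtain $N_1^{-s/(2(s+d))}$ up to logarithms, provided that an exact map of smoothness $s$ exists. The theorem does not treat the transport penalty used in their experiments.

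Other analyses of maps trained with an empirical MMD also depend on the class of maps, through its complexity \citep{dziugaite,ni,martino} or its approximation error \citep{zeng}. If displacement is ignored, this dependence can be avoided. \citet{yang} build generators with dimension-free MMD error for a known source. For an unknown source, one can send a new point to its partner in an optimal matching of $N_1+1$ points \citep{ndiaye}. \citet{xu} proved that the cells of this map have exactly Dirichlet masses, which implies a dimension-free kernel MMD error. However, that map takes only $N_1+1$ values. When $\hat P_t=Q_t$ is uniform on a cube, its transport cost is therefore at least of order $N_1^{-2/d}$, while the optimal cost is zero. Estimating the optimal map itself in $L_2$ suffers from the curse of dimensionality \citep{hutter}. The \emph{value} of an MMD-penalized transport problem can be estimated at a dimension-free rate \citep{manupriya}, but this does not supply a map that works on new particles.

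In this paper, we control posterior error and displacement together. Our results are as follows.
\begin{enumerate}[(i)]
\item We learn a single optimal transport map that competes with all measurable maps on the penalized ATPF objective (Theorems \ref{thm:back} and \ref{thm:main}). Both terms involving $\mathcal G_t$ in \eqref{eq:old} disappear, at the price of a logarithmic factor. For kernels the excess risk has order $1/N_1+1/N_2$ up to logarithms, for every penalty weight. A constrained version matches the posterior at the Monte Carlo rate, up to logarithms, and has no larger mean squared displacement than the exact optimal map.
\item If the map need not be the gradient of a convex function, the logarithmic factor disappears as well (Theorem \ref{thm:stitch}).
\item The rate $1/N_1$ cannot be improved. Moreover, every rule that outputs a map of the form used in (i) can be forced to have MMD error of order $\sqrt{(\log d)/N_1}$ (Theorem \ref{thm:lower}).
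\end{enumerate}
These gains come from changing how the map is trained. They cannot hold for every empirical minimizer over all maps, since the training loss says nothing about such a map away from the sample.

Section \ref{sec:ssm} fixes the setting, Section \ref{sec:method} describes the procedure, and Section \ref{sec:theory} states the results. Section \ref{sec:conc} discusses limitations. The proofs are in Appendix \ref{app}.

\section{State-Space Models and the ATPF}\label{sec:ssm}
\subsection{State-Space Models}
Let the state in $\RR^d$ evolve by $x_t=\mathcal M_{t-1}(x_{t-1})+\eta_t$, with independent noise of known density $p_{\eta_t}$. Write $P_t$ for its law given the past observations, and $Q_t$ for its law given the current observation as well. If $w_t$ is the current likelihood, then $\mathrm dQ_t/\mathrm dP_t=b_t:=w_t/P_tw_t$. A filter carries approximations $\hat P_t$ and $\hat Q_t$, linked by the forecast step
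\begin{equation}\label{eq:forecast}
\hat P_{t+1}=(\mathcal M_{t\#}\hat Q_t)*p_{\eta_{t+1}} .
\end{equation}

\subsection{The Analysis Step of the ATPF}
The ATPF has particles $x_1,\dots,x_{N_1}$ from $\hat P_t$, and a second set $x'_1,\dots,x'_{N_2}$ that defines
\[
\tilde Q_t=\frac{\sum_jw_t(x'_j)\delta_{x'_j}}{\sum_jw_t(x'_j)} .
\]
We use equal weights if all the $w_t(x_j')$ vanish. The output is $\hat Q_t=\hat G_{t\#}\hat P_t$. With a transport penalty of weight $\lambda>0$, the population objective is
\begin{equation}\label{eq:risk}
\mathcal R_\lambda(\nu)=\MMD^2(\nu\|Q_t)+\lambda W_2^2(\hat P_t,\nu).
\end{equation}
We measure displacement from $\hat P_t$, the law of the particles that are actually moved. Infima over $\nu$ below range over all probability measures on $\RR^d$, and so include $G_\#\hat P_t$ for every measurable $G$.

\section{Proximal Transforms}\label{sec:method}
\subsection{Features and Proximal Maps}
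We treat two kinds of test classes together. Each comes with a normed space $(E,\|\cdot\|)$, its dual $(E^*,\|\cdot\|_*)$, a feature map $\phi:\RR^d\to E^*$, and two numbers $k$ and $a$.

\emph{Kernel case.} The class $\FD$ is the unit ball of a reproducing kernel Hilbert space with kernel $K$. We take $E=E^*$ to be this space, $\phi(y)=K(\cdot,y)$, $k=1$ and $a=0$.

\emph{General case.} Fix $a\ge0$, and let $f_1,\dots,f_k\in\FD$ be an $L_\infty$ $a$-cover of $\FD$, with $k=\mathscr N_\infty(a,\FD)$. We take $E=(\RR^k,\ell_1)$, $E^*=(\RR^k,\ell_\infty)$ and $\phi=(f_1,\dots,f_k)$.

In both cases
\begin{equation}\label{eq:sandwich}
\|\nu\phi-\nu'\phi\|_*\le\MMD(\nu\|\nu')\le\|\nu\phi-\nu'\phi\|_*+2a .
\end{equation}
Put $m=\tilde Q_t\phi$, and let $\Delta=\|m-Q_t\phi\|_*$ be the importance sampling error. For $\theta\in E$, define the \emph{proximal map} and its residual by
\begin{equation}\label{eq:prox}
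G_\theta(x)\in\argmin_{y\in\RR^d}\big\{\ip{\theta}{\phi(y)}+|x-y|^2\big\},
\qquad v(\theta)=\hat P_t(\phi\circ G_\theta)-m .
\end{equation}
Minimizers exist when $\phi$ is bounded and continuous, and we break ties lexicographically. Thus the test functions themselves parameterize the map.

\subsection{The Dual Problem}
Let $\Psi:[0,\infty)\to[0,\infty]$ be convex, nondecreasing and lower semicontinuous, with $\Psi(0)=0$. We consider the objective $\Psi(\|\nu\phi-m\|_*)+W_2^2(\hat P_t,\nu)$. The choice $\Psi(s)=s^2/\lambda$ corresponds to \eqref{eq:risk}. The choice $\Psi_\varrho$, equal to $0$ on $[0,\varrho]$ and to $\infty$ elsewhere, imposes a constraint. When $\|\phi\|_*\le B$, the dual objective is $L=\ell+\Gamma$, where
\begin{equation}\label{eq:dual}
\ell(\theta)=\EE_{x\sim\hat P_t}\max_y\big\{\ip{\theta}{m-\phi(y)}-|x-y|^2\big\},\qquad
\Gamma(\theta)=\max_{\|z\|_*\le3B}\big\{\ip{\theta}{z}-\Psi(\|z\|_*)\big\}.
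\end{equation}
See \citet{alfonsi} for transport under moment constraints, and \citet{genevay} for stochastic optimization of transport duals.

Making $L$ small is not enough, because the residual $v(\theta)$ is the negative \emph{gradient} of $\ell$. A tiny change in $\theta$ can send many particles to another basin in \eqref{eq:prox}, so a near-minimizer of $L$ may give a poor map. We need a nearly stationary point, with a sample size that depends only weakly on this sensitivity.

\subsection{Restarts with a Growing Norm Penalty}
We minimize $L$ on balls whose radii halve from one stage to the next, with a penalty on the distance to the previous output. The idea follows the recursive regularization of \citet{allenzhu}, developed further by \citet{davis} and \citet{foster}. Our penalty is a norm, as in the variational principle of \citet{ekeland}, and this lets one argument cover both geometries. The inner solver is the following standard rule.

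\begin{lemma}[Online linear optimization; \citealp{zinkevich,cesa}]\label{lem:online}
Given $n$, $c$ and a ball of radius $r$ in $E$, there is a rule choosing $\vartheta_i$ in the ball from $g_1,\dots,g_{i-1}$ with the following property. If all $\|g_i\|_*\le c$, then for every $\vartheta$ in the ball,
\[
\frac1n\sum_{i=1}^n\ip{\vartheta_i-\vartheta}{g_i}\le cr\sqrt{\frac{2\log(2k)}n}.
\]
It is projected gradient descent in the kernel case, and exponential weights on the $2k$ vertices of the ball in the general case.
\end{lemma}

With the constants $B,\beta,\sigma,D$ of Assumptions \ref{as:test} and \ref{as:scale} below, and $\delta\in(0,1)$, set
\begin{equation}\label{eq:param}
\begin{gathered}
S=\Big\lceil\log_2\Big(2+\Big(\frac{N_1\beta dD}{B}\Big)^2\Big(1+\frac D\sigma\Big)\Big)\Big\rceil,\qquad
n=\Big\lfloor\frac{N_1}{S+1}\Big\rfloor,\qquad
\Lambda=\log\frac{2k(S+1)}\delta,\\
\varepsilon=23B\sqrt{\Lambda/n},\qquad r_j=2^{-j}D^2/\varepsilon,\qquad \tau=(S+5)\varepsilon .
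\end{gathered}
\end{equation}
Algorithm \ref{alg} gives the procedure. It evaluates a proximal map at most once per particle.

\begin{algorithm}[t]
\caption{Analysis step with a proximal transform}\label{alg}
\begin{algorithmic}[1]
\STATE Form $S+1$ disjoint batches of $n$ particles from $x_1,\dots,x_{N_1}$. Set $\theta_0=0$.
\FOR{$j=0,\dots,S-1$}
\STATE On a fresh batch, run the rule of Lemma \ref{lem:online} on $\{\|\theta-\theta_j\|\le r_j\}$ with $c=6B$ and
\[
g_i=m-\phi(G_{\vartheta_i}(x_i))+z_i+(j+1)\varepsilon z_i',\qquad
z_i\in\partial\Gamma(\vartheta_i),\quad z_i'\in\partial\|\cdot\|(\vartheta_i-\theta_j).
\]
\STATE Set $\theta_{j+1}=n^{-1}\sum_i\vartheta_i$.
\ENDFOR
\STATE On the last batch, compute $\hat v=n^{-1}\sum_i\phi(G_{\theta_S}(x_i))-m$.
\STATE Let $\hat\theta$ minimize $H(\theta)=\Gamma(\theta)-\ip{\theta}{\hat v}+(S+3)\varepsilon\|\theta-\theta_S\|$ over $\{\|\theta-\theta_S\|\le r_S\}$.
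\STATE Return $\hat G_t=G_{\hat\theta}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}
\subsection{Upper Bounds on the Excess Risk}
\begin{assumption}[Test functions]\label{as:test}
Every $f\in\FD$ is $\beta$-Lipschitz and satisfies $\|f\|_\infty\le B$. Hence $\phi$ is $\beta$-Lipschitz and $\|\phi\|_*\le B$.
\end{assumption}

\begin{assumption}[Sampling]\label{as:sample}
Given $\hat P_t$ and the weighted particles, $x_1,\dots,x_{N_1}$ are i.i.d.\ from $\hat P_t$, which has a density $\hat p_t$.
\end{assumption}

\begin{assumption}[Scales]\label{as:scale}
Numbers $\sigma,D>0$ are known such that $W_2(\hat P_t,\tilde Q_t)\le D$ and $\int|\hat p_t(x+he_l)-\hat p_t(x)|\,\mathrm dx\le h/\sigma$ for all $h>0$ and all coordinate vectors $e_l$.
\end{assumption}

The first two assumptions belong to the setting of \citet{gong}. The third is additional, but $\sigma$ and $D$ enter only inside the logarithm defining $S$, so crude values suffice. By \eqref{eq:forecast}, the condition on $\hat p_t$ is inherited from the evolution noise, whatever the dynamics. For instance, it holds for Gaussian noise with covariance at least $\sigma^2I$. Theorems \ref{thm:back}--\ref{thm:stitch} hold conditionally on $\hat P_t$ and the weighted particles, so those particles may be dependent, as they are in a running particle filter.

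We first show that all the statistical error can be attributed to the posterior expectations.

\begin{theorem}[Exact optimality for a nearby target]\label{thm:back}
Suppose that Assumptions \ref{as:test}--\ref{as:scale} hold, $N_1>S$ and $\tau\le B$. The output $\hat G_t$ of Algorithm \ref{alg} is almost everywhere the gradient of a convex function, and it is an optimal transport map from $\hat P_t$ to $\hat Q_t=\hat G_{t\#}\hat P_t$. With probability at least $1-\delta$, there is $\xi\in E^*$ with $\|\xi\|_*\le\tau+\Delta$ such that
\[
\hat Q_t\in\argmin_\nu\Big\{\Psi\big(\|\nu\phi-Q_t\phi-\xi\|_*\big)+W_2^2(\hat P_t,\nu)\Big\},
\]
and the minimum is finite.
\end{theorem}

This yields our main result.

\begin{theorem}[Upper bound on the excess risk]\label{thm:main}
Under the conditions of Theorem \ref{thm:back},
\begin{equation}\label{eq:tau}
\tau\le33B(S+5)^{3/2}\sqrt{\frac{\log(2k(S+1)/\delta)}{N_1}},
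\end{equation}
and each of the following holds with probability at least $1-\delta$.
\begin{enumerate}[(a)]
\item If $\Psi=\Psi_\varrho$ with $\varrho\ge0$, then
\[
\MMD(\hat Q_t\|Q_t)\le\varrho+\tau+\Delta+2a .
\]
If also $\varrho\ge\tau+\Delta$, then on the same event $\EE_{x\sim\hat P_t}|\hat G_t(x)-x|^2\le W_2^2(\hat P_t,Q_t)$.
\item If $\Psi(s)=s^2/\lambda$, then
$\ \mathcal R_\lambda(\hat Q_t)^{1/2}\le\inf_\nu\mathcal R_\lambda(\nu)^{1/2}+2(\tau+\Delta+a)$.
\item If $\Psi(s)=s^2/\lambda$, then in the kernel case
$\ \mathcal R_\lambda(\hat Q_t)\le\inf_\nu\mathcal R_\lambda(\nu)+(\tau+\Delta)^2$.
\end{enumerate}
\end{theorem}

Part (a) with $\varrho=0$ is the direct counterpart of \eqref{eq:old}. It bounds the whole risk, with no approximation error and no covering number of maps. In the kernel case it needs no covering number of $\FD$ either. Parts (b) and (c) extend the guarantee to the penalized objective, and their remainders do not depend on $\lambda$.

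The factor $S^{3/2}$ can be removed by using different proximal maps on different regions. The next construction combines an online primal--dual scheme, in the spirit of \citet{welling} and \citet{agrawal}, with the elimination of randomization of \citet{dvoretzky}. It does not use Assumption \ref{as:scale}.

\begin{theorem}[Piecewise proximal maps]\label{thm:stitch}
Suppose that Assumptions \ref{as:test} and \ref{as:sample} hold, and fix $\lambda>0$ and a countable Borel partition of $\RR^d$ into sets of $\hat P_t$-mass at most $1/N_1$. One can construct from the particles a map $\bar G_t$, equal to a proximal map on each set, such that with probability at least $1-\delta$,
\begin{align*}
&\MMD(\bar G_{t\#}\hat P_t\|Q_t)+\lambda\,\EE_{x\sim\hat P_t}|\bar G_t(x)-x|^2\\
&\qquad\le\inf_\nu\big\{\MMD(\nu\|Q_t)+\lambda W_2^2(\hat P_t,\nu)\big\}+2\Delta+2a+15B\sqrt{\frac{\log(8k/\delta)}{N_1}} .
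\end{align*}
\end{theorem}

By \eqref{eq:forecast}, sufficiently thin parallel slabs form such a partition, and their width can be chosen from $p_{\eta_t}$ alone. The infimum is at most $\lambda W_2^2(\hat P_t,Q_t)$, and $\lambda$ can be taken arbitrarily small. So both terms involving $\mathcal G_t$ are deleted from \eqref{eq:old} with no extra factor.

It remains to control $\Delta$. Since $\Delta\le\MMD(\tilde Q_t\|Q_t)$, the estimate of \citet{gong} can be inserted unchanged. Log-concavity is not needed, however, as a standard argument shows; see \citet{agapiou} for related moment bounds.

\begin{proposition}[Importance sampling error]\label{prop:snis}
Let the $x_j'$ be i.i.d.\ from $P_t$, and suppose $\|\phi\|_*\le B$ and $\kappa=\|b_t\|_\infty<\infty$. Put $V=P_t(b_t^2\|\phi-Q_t\phi\|_*^2)$ in the kernel case and $V=\max_iP_t(b_t^2(f_i-Q_tf_i)^2)$ in the general case. Then $V\le4B^2(\chi^2(Q_t\|P_t)+1)$, and with probability at least $1-2\delta$,
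\[
\Delta\le\sqrt{\frac{8V\log(2k/\delta)}{N_2}}+\frac{16B\kappa\log(2k/\delta)}{N_2}.
\]
\end{proposition}

The bounds carry over to the forecast step if we enlarge the features.

\begin{proposition}[Forecast error]\label{prop:forecast}
Let $\mathcal M_t$ be $\gamma$-Lipschitz and put $\phi^+(y)=\EE\phi(\mathcal M_t(y)+\eta_{t+1})$. Run Algorithm \ref{alg} with $\Psi_0$ and the features $(\phi,\phi^+)$. Replace $(B,\beta)$ by $(\sqrt2B,\beta\sqrt{1+\gamma^2})$, and $k$ by $2k$ in the general case, and let $\tau^+,\Delta^+$ be the resulting values of $\tau,\Delta$. If the conditions of Theorem \ref{thm:back} hold with these constants, then with probability at least $1-\delta$,
\[
\MMD(\hat Q_t\|Q_t)\vee\MMD(\hat P_{t+1}\|P_{t+1})\le\tau^++\Delta^++2a .
\]
\end{proposition}

The kernel forecast bound of \citet[Proposition 3]{gong} requires a contraction condition and has a noise term that does not vanish with the sample sizes. Neither appears here, and $\gamma$ enters only logarithmically.

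\subsection{Convergence Rate Analysis}
\begin{corollary}[Gaussian kernel]\label{cor:rate}
Let $K(y,y')=\exp(-|y-y'|^2/(2\omega^2))$. Suppose that Assumption \ref{as:sample}, the condition on $\hat p_t$ in Assumption \ref{as:scale}, and the conditions of Proposition \ref{prop:snis} hold. Let the second moments of $\hat P_t$ and $P_t$ be at most a known $M^2$, and put $\mathsf L=\log(2+N_1N_2d(1+M/\sigma+M/\omega)/\delta)$. Run Algorithm \ref{alg} with $\Psi_0$ and $D=M+\max_j|x_j'|$, returning the identity if $N_1\le S$ or $\tau>1$. With probability at least $1-4\delta$,
\[
\MMD(\hat Q_t\|Q_t)\lesssim\sqrt{\frac{\mathsf L^3\log(2\mathsf L/\delta)}{N_1}}
+\sqrt{\frac{(\chi^2(Q_t\|P_t)+1)\log(2/\delta)}{N_2}}+\frac{\kappa\log(2/\delta)}{N_2},
\]
where the implied constant is absolute.
\end{corollary}

Thus the exponent $s/(2(s+d))$ becomes $1/2$, with no Besov or sub-Gaussian assumption. The next theorem shows how much room is left. In both parts the learner may be randomized and knows $Q_t$ exactly, so that $\tilde Q_t=Q_t$.

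\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}[(a)]
\item For $d=1$ and every $N_1$, there are a kernel, a target $Q_t$ and two priors satisfying Assumptions \ref{as:test}--\ref{as:scale} with absolute constants, such that the following holds. For every rule that outputs a measurable map $\hat G$, under one of the priors, with probability at least $1/3$,
\[
\MMD^2(\hat G_\#\hat P_t\|Q_t)+\EE_{x\sim\hat P_t}|\hat G(x)-x|^2\ge\inf_\nu\mathcal R_1(\nu)+\frac1{1152N_1}.
\]
\item Let $d=3p+1$ with $p$ sufficiently large, and let $N_1\le d^{1/3}$. There are a kernel, a target $Q_t$ and a family of priors satisfying Assumptions \ref{as:test}--\ref{as:scale} with $B=4$ and $\beta,D,1/\sigma\le d^2$, such that the following holds. For every rule that outputs some $\hat\theta\in E$, under one of the priors, with probability at least $1/2$,
\[
\MMD(G_{\hat\theta\#}\hat P_t\|Q_t)\ge\frac1{68}\min\Big\{1,\sqrt{\frac{\log p}{N_1}}\Big\}.
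\]
\end{enumerate}
\end{theorem}

Part (a) shows that the dependence on $N_1$ in Theorem \ref{thm:main}(c) is optimal up to logarithms. In part (b) we have $S=O(\log d)$. Hence a single proximal map must lose a factor $\sqrt{\log d}$, Algorithm \ref{alg} loses at most $(\log d)^{3/2+o(1)}$, and the piecewise map of Theorem \ref{thm:stitch} loses none.

\section{Conclusion and Discussion}\label{sec:conc}
We have shown that the analysis step of the ATPF can compete with all measurable maps, transport penalty included, at the statistical cost of the test functions alone. For a single optimal transport map this holds up to logarithms.

Our results count samples and not operations. We assume that \eqref{eq:prox} is solved globally, much as \citet{gong} assume a global empirical minimizer, and this problem in $\RR^d$ may be nonconvex. The constants are not optimized and we report no experiments. The importance sampling error can still grow quickly with $d$ through $\chi^2(Q_t\|P_t)$ and $\kappa$. Models without evolution noise are covered only if the regularity of $\hat P_t$ has another source, such as additive inflation. Finally, we do not know the correct power of $\log d$ for proximal maps, which lies between $1/2$ and $3/2$.

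\appendix
\section{Proofs}\label{app}
We drop the index $t$ where possible, and write $C(G)=\EE_{x\sim\hat P}|G(x)-x|^2$. We use the following inequalities. In the kernel case they follow from Theorems 3.4 and 3.5 of \citet{pinelis}. In the general case they are the Azuma and Bernstein inequalities with a union bound over coordinates.

\begin{lemma}[Concentration]\label{lem:conc}
Let $Z_i$ be martingale differences in $E^*$, and let $u>0$. Each of the following holds with probability at least $1-2ke^{-u}$.
\begin{enumerate}[(a)]
\item If $\|Z_i\|_*\le c_i$, then $\|\sum_iZ_i\|_*\le(2u\sum_ic_i^2)^{1/2}$.
\item If $Z_1,\dots,Z_n$ are i.i.d.\ with $\|Z_i\|_*\le c$, then $\|\sum_iZ_i\|_*\le\sqrt{2nVu}+2cu/3$. Here $V$ is $\EE\|Z_1\|_*^2$ in the kernel case, and the largest coordinate variance in the general case.
\end{enumerate}
\end{lemma}

We begin with two lemmas on proximal maps.

\begin{lemma}\label{lem:prox}
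For every $\theta\in E$, the following hold.
\begin{enumerate}[(a)]
\item $|G_\theta(x)-x|^2\le2B\|\theta\|$. Moreover $G_\theta=\nabla u_\theta$ almost everywhere, for convex functions $u_\theta$ with $\|u_\theta-u_{\theta'}\|_\infty\le B\|\theta-\theta'\|/2$.
\item For every $\nu$, $C(G_\theta)\le W_2^2(\hat P,\nu)+\ip{\theta}{\nu\phi-m-v(\theta)}$. In particular, $C(G_\theta)=W_2^2(\hat P,G_{\theta\#}\hat P)$.
\item The function $\ell$ is convex and Lipschitz, with $-v(\theta)\in\partial\ell(\theta)$, $\ell(0)=0$ and $\ell\ge-W_2^2(\hat P,\tilde Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the first claim, compare with $y=x$ in \eqref{eq:prox}. Next put
\[
u_\theta(x)=\max_y\big\{x^\top y-\tfrac12|y|^2-\tfrac12\ip{\theta}{\phi(y)}\big\}.
\]
This function is finite and convex, hence differentiable almost everywhere. The maximum is attained at $G_\theta(x)$, so $G_\theta(x)\in\partial u_\theta(x)$. The uniform bound follows from $\|\phi\|_*\le B$.

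(b) Integrate $\ip{\theta}{\phi(G_\theta(x))}+|x-G_\theta(x)|^2\le\ip{\theta}{\phi(y)}+|x-y|^2$ against any coupling of $\hat P$ and $\nu$. For $\nu=G_{\theta\#}\hat P$ the inner product in the statement vanishes.

(c) The integrand in \eqref{eq:dual} is a maximum of $2B$-Lipschitz affine functions of $\theta$. The one attaining the maximum has slope $m-\phi(G_\theta(x))$. For the lower bound, draw $(x,y)$ from an optimal coupling of $\hat P$ and $\tilde Q$, and use $\tilde Q\phi=m$.
\end{proof}

The next lemma uses the fact that uniformly close convex functions have close gradients on average; see \citet{delalande} for related estimates. Any polynomial modulus would serve, since only its logarithm enters $S$.

\begin{lemma}\label{lem:cont}
Under Assumptions \ref{as:test}--\ref{as:scale}, if $\|\theta-\theta'\|\le\zeta$ and $\rho=\sqrt{2B\|\theta\|}$, then
\[
\|v(\theta)-v(\theta')\|_*\le\beta d\sqrt{8B\zeta(1+\rho/\sigma)} .
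\]
\end{lemma}

\begin{proof}
Write $u=u_\theta$ and $u'=u_{\theta'}$, and fix $h>0$ and a coordinate $l$. By convexity and Lemma \ref{lem:prox}(a), for almost every $x$,
\[
\partial_lu'(x)\le\frac{u'(x+he_l)-u'(x)}h\le\frac{u(x+he_l)-u(x)+B\zeta}h\le\partial_lu(x+he_l)+\frac{B\zeta}h .
\]
Likewise $\partial_lu'(x)\ge\partial_lu(x-he_l)-B\zeta/h$. Since $\partial_lu(x)$ lies between $\partial_lu(x-he_l)$ and $\partial_lu(x+he_l)$,
\[
|\partial_lu'(x)-\partial_lu(x)|\le\partial_lu(x+he_l)-\partial_lu(x-he_l)+B\zeta/h .
\]
Now $\partial_lu(x)=x_l+g(x)$ with $|g|\le\rho$. The $\hat P$-mean of the right side is therefore
\[
2h+\int g(x)\big[\hat p(x-he_l)-\hat p(x+he_l)\big]\mathrm dx+\frac{B\zeta}h\le2h\Big(1+\frac\rho\sigma\Big)+\frac{B\zeta}h .
\]
Minimize over $h$, sum over $l$, and use that $\phi$ is $\beta$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:back}]
The first assertion is contained in Lemma \ref{lem:prox}. Note that $\Gamma$ is convex, nonnegative and $3B$-Lipschitz, with $\Gamma(0)=0$.

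\emph{Step 1: the restarts.} We show that, outside an event of probability $j\delta/(S+1)$,
\begin{equation}\label{eq:inv}
L(\theta_j)\le L(\theta)+j\varepsilon\|\theta-\theta_j\|+\varepsilon r_j\qquad\text{for all }\theta\in E .
\end{equation}
For $j=0$ this holds because $L(0)=0$, $L\ge-D^2$ and $\varepsilon r_0=D^2$. Suppose that it holds for some $j<S$, condition on the batches used so far, and put
\[
L_j(\theta)=L(\theta)+(j+1)\varepsilon\|\theta-\theta_j\| .
\]
By \eqref{eq:inv}, $L_j(\theta)\ge L_j(\theta_j)$ whenever $\|\theta-\theta_j\|\ge r_j$. Hence a minimizer $\theta^\circ$ of $L_j$ on the ball $\{\|\theta-\theta_j\|\le r_j\}$, which exists by weak compactness, is a global minimizer.

Since $S\varepsilon\le B$, we have $\|g_i\|_*\le2B+3B+B=6B$. By Lemma \ref{lem:prox}(c), the conditional mean $\bar g_i$ of $g_i$ given the past lies in $\partial L_j(\vartheta_i)$. Convexity gives
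\[
L_j(\theta_{j+1})-L_j(\theta^\circ)\le\frac1n\sum_i\ip{\vartheta_i-\theta^\circ}{g_i}+\frac1n\sum_i\ip{\vartheta_i-\theta^\circ}{\bar g_i-g_i}.
\]
The first term is at most $6Br_j\sqrt{2\Lambda/n}$ by Lemma \ref{lem:online}. In the second, the $i$th summand is the conditionally centered version of $\ip{\vartheta_i-\theta^\circ}{\phi(G_{\vartheta_i}(x_i))}\in[-2Br_j,2Br_j]$. By the Azuma--Hoeffding inequality, the second term is at most $2Br_j\sqrt{2\Lambda/n}$ with probability at least $1-\delta/(S+1)$. As $8\sqrt2\le23/2$, the total is at most $\varepsilon r_j/2=\varepsilon r_{j+1}$. Thus, for all $\theta\in E$,
\[
L(\theta_{j+1})\le L(\theta)+(j+1)\varepsilon\big(\|\theta-\theta_j\|-\|\theta_{j+1}-\theta_j\|\big)+\varepsilon r_{j+1}.
\]
The triangle inequality gives \eqref{eq:inv} for $j+1$.

\emph{Step 2: the residual is nearly constant on the last ball.} Let $\mathcal B=\{\|\theta-\theta_S\|\le r_S\}$. We have $\|\theta_S\|\le\sum_jr_j\le2D^2/\varepsilon$. Also $B/\varepsilon\le\sqrt{N_1}/23$, because $\Lambda\ge1$. For $\theta\in\mathcal B$, Lemma \ref{lem:cont} and the choice of $S$ give
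\begin{align*}
\frac{\|v(\theta)-v(\theta_S)\|_*^2}{\varepsilon^2}
&\le8\cdot2^{-S}\Big(\frac{\beta dD}B\Big)^2\Big(\frac B\varepsilon\Big)^3\Big(1+\frac{2D}\sigma\sqrt{\frac B\varepsilon}\Big)\\
&\le2^{-S}\Big(\frac{N_1\beta dD}B\Big)^2\Big(1+\frac D\sigma\Big)\le1 .
\end{align*}
The last batch is independent of $\theta_S$. By Lemma \ref{lem:conc}(a), $\|\hat v-v(\theta_S)\|_*\le2B\sqrt{2\Lambda/n}\le\varepsilon$ with probability at least $1-\delta/(S+1)$. So with probability at least $1-\delta$, both \eqref{eq:inv} for $j=S$ and
\begin{equation}\label{eq:flat}
\sup_{\theta\in\mathcal B}\|v(\theta)-\hat v\|_*\le2\varepsilon
\end{equation}
hold. We work on this event from now on.

\emph{Step 3: stationarity.} For $\theta\in\mathcal B$, the subgradient inequality at $\theta$ and \eqref{eq:flat} give
\[
\ell(\theta)-\ell(\theta_S)\le-\ip{\theta-\theta_S}{v(\theta)}\le-\ip{\theta-\theta_S}{\hat v}+2\varepsilon\|\theta-\theta_S\| .
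\]
Inserting this in \eqref{eq:inv} yields $H(\theta_S)\le H(\theta)+\varepsilon(r_S-\|\theta-\theta_S\|)$. Hence $H\ge H(\theta_S)$ on the boundary of $\mathcal B$, and by convexity also outside $\mathcal B$. It follows that $\hat\theta$ minimizes $H$ on all of $E$. By the sum rule for continuous convex functions, there is $z\in\partial\Gamma(\hat\theta)$ with $\|\hat v-z\|_*\le(S+3)\varepsilon$. By \eqref{eq:flat}, the vector $\xi_0=v(\hat\theta)-z$ satisfies $\|\xi_0\|_*\le(S+5)\varepsilon=\tau$.

\emph{Step 4: optimality.} The function $\Gamma$ is the conjugate of the lower semicontinuous convex function equal to $\Psi(\|\cdot\|_*)$ on the ball of radius $3B$ and to $\infty$ elsewhere. Its subgradient $z$ therefore attains the maximum defining $\Gamma(\hat\theta)$. In particular $\Psi(\|z\|_*)<\infty$. Given $\nu$, put $z'=\nu\phi-m-\xi_0$. Then $\|z'\|_*\le2B+\tau\le3B$, so
\[
\ip{\hat\theta}{z'-z}\le\Psi(\|z'\|_*)-\Psi(\|z\|_*) .
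\]
Since $z'-z=\nu\phi-m-v(\hat\theta)$, Lemma \ref{lem:prox}(b) gives
\[
\Psi(\|z\|_*)+W_2^2(\hat P,\hat Q)\le\Psi(\|z'\|_*)+W_2^2(\hat P,\nu).
\]
Take $\xi=\xi_0+m-Q\phi$. Then $z=\hat Q\phi-Q\phi-\xi$, $z'=\nu\phi-Q\phi-\xi$ and $\|\xi\|_*\le\tau+\Delta$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inequality \eqref{eq:tau} follows from $n\ge N_1/(2(S+1))$. Work on the event of Theorem \ref{thm:back}, and write $z_\nu=\nu\phi-Q\phi$.

(a) The minimum is finite, so $\|z_{\hat Q}-\xi\|_*\le\varrho$, and \eqref{eq:sandwich} gives the first claim. If $\varrho\ge\tau+\Delta$, then $\Psi_\varrho(\|\xi\|_*)=0$. Comparison with $\nu=Q$ gives $C(\hat G)=W_2^2(\hat P,\hat Q)\le W_2^2(\hat P,Q)$.

(b) The measure $\hat Q$ minimizes $J(\nu)=\|z_\nu-\xi\|_*^2+\lambda W_2^2(\hat P,\nu)$. By \eqref{eq:sandwich} and the triangle inequality in $\RR^2$, for every $\nu$,
\[
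\mathcal R_\lambda(\hat Q)^{1/2}\le J(\hat Q)^{1/2}+\|\xi\|_*+2a\le J(\nu)^{1/2}+\|\xi\|_*+2a\le\mathcal R_\lambda(\nu)^{1/2}+2\|\xi\|_*+2a .
\]

(c) Let $\mathcal R_\lambda(\nu)<\infty$ and put $h=z_{\hat Q}-z_\nu$. Mixing couplings shows that $W_2^2(\hat P,\cdot)$ is convex. Hence, for $0<s<1$,
\[
J(\hat Q)\le J\big((1-s)\hat Q+s\nu\big)\le(1-s)J(\hat Q)+sJ(\nu)-s(1-s)\|h\|^2 .
\]
Letting $s\downarrow0$ gives $J(\hat Q)\le J(\nu)-\|h\|^2$. Since $\mathcal R_\lambda(\nu)=J(\nu)+2\ip{z_\nu}{\xi}-\|\xi\|^2$, we conclude that
\[
\mathcal R_\lambda(\hat Q)-\mathcal R_\lambda(\nu)\le2\ip{h}{\xi}-\|h\|^2\le\|\xi\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stitch}]
Run the rule of Lemma \ref{lem:online} on the unit ball for $N_1$ rounds, with $c=2B$ and $g_i=-\hat v_i$, where
\[
G_i=G_{\vartheta_i/\lambda},\qquad\hat v_i=\phi(G_i(x_i))-m .
\]
The conditional mean of $\hat v_i$ is $v_i=v(\vartheta_i/\lambda)$. For each set of the partition, draw an independent uniform index $i\le N_1$, and let $\bar G=G_i$ on that set. Put $\epsilon=B\sqrt{2\log(8k/\delta)/N_1}$, and let $\operatorname{av}$ denote the average over $i$. We apply Lemma \ref{lem:conc}(a) four times, twice to scalars, each time with failure probability at most $\delta/4$.

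The regret bound gives $\|\operatorname{av}\hat v_i\|_*\le\operatorname{av}\ip{\vartheta_i}{\hat v_i}+2\epsilon$. The martingale differences $\hat v_i-v_i$ and $\ip{\vartheta_i}{\hat v_i-v_i}$ are bounded by $2B$. Two applications of the lemma therefore give
\[
\|\operatorname{av}v_i\|_*\le\operatorname{av}\ip{\vartheta_i}{v_i}+6\epsilon .
\]
By Lemma \ref{lem:prox}(b), $\ip{\vartheta_i}{v_i}+\lambda C(G_i)\le\|\nu\phi-m\|_*+\lambda W_2^2(\hat P,\nu)$ for every $\nu$. Hence
\[
\|\operatorname{av}v_i\|_*+\lambda\operatorname{av}C(G_i)\le\|\nu\phi-m\|_*+\lambda W_2^2(\hat P,\nu)+6\epsilon .
\]
Now condition on the particles. Both $\hat P(\phi\circ\bar G)-m-\operatorname{av}v_i$ and $\lambda C(\bar G)-\lambda\operatorname{av}C(G_i)$ are sums of independent centered terms, one for each set $A$ of the partition. Each term has norm at most $2B\hat P(A)$; for the cost this uses $0\le\lambda|G_i(x)-x|^2\le2B$. As $\sum_A\hat P(A)^2\le1/N_1$, two more applications bound each sum by $2\epsilon$. Finally, replace $m$ by $Q\phi$ on both sides, use \eqref{eq:sandwich}, and note that $10\sqrt2<15$.
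\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:snis}]
The bound on $V$ follows from $Pb^2=\chi^2(Q\|P)+1$. Put $u=\log(2k/\delta)$. If $N_2<8\kappa u$, the claim follows from $\Delta\le2B$. Otherwise, let $Z$ and $U$ be the averages of $b(x'_j)$ and of $b(x'_j)(\phi(x'_j)-Q\phi)$, so that $\Delta=\|U\|_*/Z$ when $Z>0$. We have $Pb^2\le\kappa$, and $e^{-s}\le1-s+s^2/2$ for $s\ge0$. Chernoff's method then gives $\mathbb P(Z<1/2)\le e^{-N_2/(8\kappa)}\le\delta$. It remains to apply Lemma \ref{lem:conc}(b) to $U$, with $c=2B\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:forecast}]
The proof of Theorem \ref{thm:back} uses only that the feature map is bounded and Lipschitz, with values in a Hilbert space or in $(\RR^k,\ell_\infty)$. So it applies to $(\phi,\phi^+)$ with the stated constants. It bounds both $\|\hat Q_t\phi-Q_t\phi\|_*$ and $\|\hat Q_t\phi^+-Q_t\phi^+\|_*$ by $\tau^++\Delta^+$. Since $\hat Q_t\phi^+=\hat P_{t+1}\phi$ and $Q_t\phi^+=P_{t+1}\phi$, the claim follows from \eqref{eq:sandwich}.
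\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Here $B=1$ and $\beta=1/\omega$. The triangle inequality through $\delta_0$ gives $W_2(\hat P,\tilde Q)\le D$. By Markov's inequality, $D\le2M\sqrt{N_2/\delta}$ with probability at least $1-\delta$, and then $S\lesssim\mathsf L$. Combine Theorem \ref{thm:main}(a) with Proposition \ref{prop:snis}. If $N_1\le S$ or $\tau>1$, the first term of the claimed bound is at least an absolute constant, while $\MMD\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $\phi$ be the projection of $\RR$ onto $[-2,2]$, $K(y,y')=\phi(y)\phi(y')$ and $Q=\delta_0$. With $s=1/(4\sqrt{N_1})$, let $\hat P_\pm$ have density $(1\pm sx)/2$ on $[-1,1]$ and mean $\mu_\pm=\pm s/3$. The assumptions hold with $B=2$, $\beta=D=1$ and $\sigma=1/2$. Translation by $-\mu_\pm/2$ shows that $\inf\mathcal R_1\le\mu_\pm^2/2$.

For any map $G$, put $g(x)=\phi(G(x))-x$. Then $|g(x)|\le|G(x)-x|$ on $[-1,1]$. The excess risk of $G$ under $\hat P_\pm$ is therefore at least
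\[
(\mu_\pm+\hat P_\pm g)^2+\hat P_\pm g^2-\frac{\mu_\pm^2}2
\ge\hat P_\pm\Big(g+\frac{\mu_\pm}2\Big)^2\ge\frac14\int_{-1}^1\Big(g\pm\frac s6\Big)^2\mathrm dx .
\]
The two right sides sum to at least $s^2/36$, so one of them is at least $s^2/72=1/(1152N_1)$. Also $\mathrm{KL}(\hat P_+\|\hat P_-)\le\chi^2(\hat P_+\|\hat P_-)\le8s^2/3$. By Pinsker's inequality, the two sample laws are within $1/\sqrt{12}<1/3$ in total variation. The two probabilities in question thus sum to at least $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
We build a dual objective with a sharp minimum at a hidden sign vector, of which each particle reveals only a few coordinates. Random coordinate masks of this kind were used by \citet{shalev}.

\emph{Construction.} Write $y=(y^1,y^2,y^3,y^4)\in\RR^p\times\RR^p\times\RR^p\times\RR$. Let $\pi(z)$ be the projection of $pz$ onto the unit ball of $\RR^p$. Let $\alpha:\RR\to[-1,1]$ be $1$-Lipschitz and equal to $j$ on $[10j-4,10j+4]$ for $j\in\{-1,0,1\}$. We apply $\alpha$ and $|\alpha|$ coordinatewise. Let $\psi(u)=\min\{1,(1+p(u-1))_+\}$. Define $\phi=(\phi',\phi_0)\in\RR^p\times\RR$ by
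\[
\phi'(y)=|\alpha|(y^1)\odot\pi(y^2)+\pi(y^3),\qquad
\phi_0(y)=\psi(y^4)+\frac{\alpha(y^1)^\top\pi(y^2)-\|\pi(y^3)\|_1}{\sqrt p},
\]
where $\odot$ is the coordinatewise product. Put $K(y,y')=\phi(y)^\top\phi(y')$, so that $E$ is Euclidean $\RR^{p+1}$. Then $\|\phi\|\le4$ and $\beta=O(p)$. Let $Q$ be uniform on the two points $0$ and $(0,0,0,1)$, so that $m=(0,1/2)$.

Put $q=\min\{1/2,(\log p)/(4N_1)\}$. Let the random set $A$ contain each of $1,\dots,p$ independently with probability $q$, and write $z_A$ for $z$ with the coordinates outside $A$ set to zero. For $s\in\{\pm1\}^p$, let $\hat P_s$ be the law of $(10s_A,0,0,0)$ plus independent uniform noise on $[-p^{-2},p^{-2}]^d$. This noise has norm at most $1/p$. Assumption \ref{as:scale} holds with $\sigma=p^{-2}$ and $D=10\sqrt p+2$.

\emph{The dual objective.} Write $\theta=(\theta',\theta_0)$. If $\alpha(y^1)=s_A$, then
\begin{equation}\label{eq:expand}
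-\ip{\theta}{\phi(y)}=-\Big(\theta'+\frac{\theta_0s}{\sqrt p}\Big)_A^\top\pi(y^2)
+\Big(\frac{\theta_0\|\pi(y^3)\|_1}{\sqrt p}-\theta'^\top\pi(y^3)\Big)-\theta_0\psi(y^4).
\end{equation}
Let $\theta^\circ=(s/\sqrt p,-1)$. By Lemma \ref{lem:prox}(a), $G_{\theta^\circ}$ moves points by at most $(8\sqrt2)^{1/2}<3.4$, so its values satisfy $\alpha(y^1)=s_A$. At $\theta^\circ$ the first term of \eqref{eq:expand} vanishes and the second is nonpositive. The third is at most $1$, and it is positive only at a cost of at least $(1-2/p)^2$. Hence $\ell(\theta^\circ)\le-1/2+4/p$.

For general $\theta$, restrict the maximum in \eqref{eq:dual} to $y^1=x^1$, $|y^2|,|y^3|\le1/p$ and $y^4\in\{0,1\}$. The cost is then at most $y^4+5/p$. With $h=|\theta_0+1|$, we have $(-\theta_0-1)_++\theta_0/2=(h-1)/2$, so
\[
\ell(\theta)-\ell(\theta^\circ)\ge T_1+T_2+\frac h2-\frac9p,
\]
where
\[
T_1=\EE_A\Big|\Big(\theta'+\frac{\theta_0s}{\sqrt p}\Big)_A\Big|\ge0,\qquad
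T_2=\max_{|u|\le1}\Big\{\frac{\theta_0\|u\|_1}{\sqrt p}-\theta'^\top u\Big\}\ge0 .
\]
Let $c$ be the projection of $\theta'$ onto the cube $[-p^{-1/2},p^{-1/2}]^p$, and put $g=|\theta'-c|$ and $z=c-s/\sqrt p$. Both $T_1$ and $T_2$ are $1$-Lipschitz in $\theta_0$, and $T_2=g$ when $\theta_0=-1$. Therefore $T_1\ge\EE_A|z_A|-g-h$ and $T_2\ge g-h$. Using $T_1+T_2\ge T_1/12+T_2/6$, we obtain
\begin{equation}\label{eq:sharp}
\ell(\theta)-\ell(\theta^\circ)\ge\frac{\EE_A|z_A|+g+h}{12}-\frac9p .
\end{equation}

Suppose that $q|z|^2\ge4/p$. The variable $X=|z_A|^2$ has mean $q|z|^2$. Since $\|z\|_\infty^2\le4/p$, it satisfies $\EE X^2\le(\EE X)^2+(4/p)\EE X\le2(\EE X)^2$. By H\"older's inequality,
\[
\EE_A|z_A|\ge\frac{(\EE X)^{3/2}}{(\EE X^2)^{1/2}}\ge\sqrt{q/2}\,|z|\ge\sqrt{2/p}.
\]
For large $p$, the term $9/p$ in \eqref{eq:sharp} is then at most half of the first term. As $\|\theta-\theta^\circ\|\le|z|+g+h$, we get $\ell(\theta)-\ell(\theta^\circ)\ge\sqrt q\,\|\theta-\theta^\circ\|/34$. On the other hand, Lemma \ref{lem:prox}(c) gives $\ell(\theta)-\ell(\theta^\circ)\le\|v(\theta)\|\,\|\theta-\theta^\circ\|$. Thus
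\[
q|z|^2\ge4/p\quad\Longrightarrow\quad\MMD(G_{\theta\#}\hat P_s\|Q)=\|v(\theta)\|\ge\sqrt q/34 .
\]

\emph{The unobserved signs.} Draw $s$ uniformly and take $\theta=\hat\theta$. Each coordinate lies outside all $N_1$ sampled sets with probability $(1-q)^{N_1}\ge e^{-2qN_1}\ge p^{-1/2}$, independently of the other coordinates. Given the sample and the learner's randomness, the signs at these coordinates are independent and uniform. Each of them has $s_lc_l\le0$, and hence $z_l^2\ge1/p$, with probability at least $1/2$. So $p|z|^2$ stochastically dominates a binomial variable with $p$ trials and mean $\sqrt p/2$. For large $p$, Chebyshev's inequality gives $|z|^2\ge1/(4\sqrt p)$ with probability at least $1/2$. Since $N_1\le d^{1/3}$, we also have $q\ge16/\sqrt p$ for large $p$, so $q|z|^2\ge4/p$ on this event. The event has probability at least $1/2$ for some fixed $s$, which proves the claim.
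\end{proof}

\end{document}
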